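# The order of the factorization error of finite-state reciprocal random fields on graphs of bounded degree

Claude

*Autonomous unpublished manuscript*

**Abstract**

A positive Markov random field factorizes over the complete sets of its graph. Without positivity this fails, already for reciprocal chains, and we determine how badly. For fields with at most $q$ states per node, on graphs of maximum degree at most $\Delta$, we study the largest relative entropy from a field with the global reciprocal property with respect to a node set $\delta$ to the class of factorizing Markov fields. For $q\ge12$ we find this quantity for every graph and every $\delta$, up to factors depending only on $q$ and $\Delta$. In the Markov case $\delta=\emptyset$, its order is the maximum of $\sum_C\sqrt{|C|}$, where $C$ runs through the cycles of a triangle-free cactus which is an induced minor of the graph. For fixed $q\geq 2$ and $\Delta$, the error per node tends to zero if and only if $\delta$ contains a vanishing fraction of the nodes and the graph can be made chordal by deleting a vanishing fraction of them. Every reciprocal chain with $n$ steps and at most $q$ states is within relative entropy $(2+\log q)\sqrt{nq}$ of a Markov chain. For $6\le q\le n$, some such chains are at least $\sqrt{nq}/17$ away from every mixture of the bridges of a Markov chain.

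*Keywords:* Chordal graph; Hammersley–Clifford theorem; Markov property; Random field; Reciprocal chain; Relative entropy.

2020 Mathematics Subject Classification: Primary 60G60. Secondary 62H22; 05C83; 94A17.

## 1. Introduction

The subject of this paper is the gap between conditional independence and factorization for random fields whose distributions need not be positive. We measure the gap by relative entropy, and identify the feature of the graph which decides its size, assuming finite state spaces and bounded degrees. We begin with the history of the question.

The Hammersley–Clifford theorem says that a positive distribution with the global Markov property factorizes over the complete sets of the graph; see Lauritzen [14]. Moussouris [16] showed, on a cycle with four nodes, that positivity cannot be omitted. It can be omitted on chordal graphs [14], and Geiger et al. [9] proved that these are the only graphs for which the conditional independence equations generate all algebraic relations of the factorizing model. Kahle et al. [13] described the discrepancy algebraically for binary cycles and certain complete bipartite graphs.

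The same gap appears in the theory of reciprocal processes, as formalized by Jamison [11]. The standard way to produce such a process is to mix the bridges of a Markov process; see Léonard et al. [12]. Erhardsson [8] brought the two subjects together by defining a global reciprocal property $G[\delta]$ and a factorizing reciprocal property $F[\delta]$, with respect to an arbitrary node set $\delta$. For $\delta=\emptyset$ these are the Markov properties. On a path with endpoints $\delta$, the property $G[\delta]$ characterizes reciprocal chains, while mixtures of Markov bridges satisfy $F[\delta]$. It is shown in [8] that $G[\delta]$ implies $F[\delta]$ under positivity, but not in general.

These results do not say whether the failure is a small correction or an error proportional to the size of the system. The closest positive result known to us is that of Chandgotia et al. [4]: a stationary finite-valued Markov random field on $\mathbb Z$ is a Markov chain, whatever its support. They also show that stationarity is needed. The maximal divergence of an *arbitrary* distribution from an exponential family has been studied by Ay [2], Matúš [15], Alexandr and Hoşten [1], and others. We have found no corresponding results for the maximum over Markov or reciprocal fields.

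Let $\Gamma_q(\mathcal G,\delta)$ be the largest relative entropy from a field satisfying $G[\delta]$, with at most $q$ states per node, to the class $F[\emptyset]$. A complete set $\delta$ gives the same fields as the empty set, so assume that $\delta$ is empty or not complete. Our main result, Theorem 5.1, is that for $q\ge12$ and maximum degree at most $\Delta$,
$$
\Gamma_q(\mathcal G,\delta)\asymp\rho(\hat{\mathcal G})+|\delta|,
$$
with constants depending only on $q$ and $\Delta$. Here $\hat{\mathcal G}$ is $\mathcal G$ with one extra node joined to $\delta$, and $\rho$ is the largest sum of the square roots of the cycle lengths in a triangle-free cactus which is an induced minor. For triangle-free graphs the order can be read off from the edge cuts of size two (Theorem 5.3).

For every $q\ge2$, including the binary case, we obtain a criterion for the Hammersley–Clifford theorem to hold asymptotically without positivity. On graphs of bounded degree, $\Gamma_q(\mathcal G,\emptyset)=o(|V|)$ if and only if $\mathcal G$ can be made chordal by deleting $o(|V|)$ nodes (Theorem 5.2).

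For reciprocal chains the result is a square root law. With $n$ steps and a fixed number $q\geq 6$ of states, the largest distance to the Markov chains is of order $\sqrt n$, and so is the largest distance to the class $F[\delta]$ (Theorem 6.1). No stationarity is assumed, and the theorem of [4] is an immediate consequence.

The upper bounds rest on exchanging clusters of disagreement between two independent copies of a field. This device comes from the theory of Gibbs measures; see van den Berg [3] and Sheffield [17]. Here we show that the places where an exchange is unavailable form a non-separating set of edges. For chains, the resulting count resembles the count of branching events for shortest paths by Coppersmith and Elkin [6]. The approximating distributions are products of conditional marginals, as in Chow and Liu [5].

Section 2 fixes notation. Section 3 proves the upper bounds, and Section 4 constructs fields which are far from factorizing. In Section 5 the two sides are matched, and Section 6 treats reciprocal chains.

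## 2. Preliminaries

### 2.1. Undirected graphs

Let $\mathcal G=(V,E)$ be a finite simple graph. A *hole* is an induced cycle with at least four nodes, and a graph without holes is *chordal*. We write $\tau=\tau(\mathcal G)$ for the least number of nodes whose deletion makes $\mathcal G$ chordal.

Given $\delta\subset V$, let $\mathcal G_\delta$ be obtained by making $\delta$ complete. Let $\hat{\mathcal G}$ be obtained by adding a new node $o$, adjacent exactly to the nodes in $\delta$.

A graph $\mathcal H$ is an *induced minor* of $\mathcal G$ if its nodes $h$ can be represented by disjoint connected sets $V_h\subset V$, such that distinct nodes $h,h'$ are adjacent if and only if some edge of $\mathcal G$ joins $V_h$ to $V_{h'}$.

**Definition 2.1.** In this paper, a *cactus* is a simple graph without triangles, not necessarily connected, in which each edge lies on exactly one cycle. We define
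$$
\rho(\mathcal G)=\max_{\mathcal H}\ \sum_{C\text{ a cycle of }\mathcal H}\sqrt{|C|},
$$
where $\mathcal H$ ranges over the cacti which are induced minors of $\mathcal G$.

Clearly $\rho(\mathcal G)\le\rho(\hat{\mathcal G})$, with equality if $\delta=\emptyset$.

A set of edges is *non-separating* if its deletion does not increase the number of components. The largest size of such a set is the *cycle rank*. A *bridge* is an edge lying on no cycle. The other edges are partitioned into *series classes*, two edges being in the same class if they lie on the same cycles. Two distinct non-bridge edges belong to the same class if and only if they form a separating set. In particular, a non-separating set contains no bridge, and at most one edge of each series class. We put
$$
\sigma(\mathcal G)=\sum_{S\text{ a series class of }\mathcal G}\sqrt{|S|}.
$$

We use three standard facts.

**(G1)** The nodes of a connected chordal graph can be ordered, starting at any prescribed node, so that the earlier neighbours of each later node form a non-empty complete set. Maximum cardinality search gives such an order [18].

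**(G2)** A $2k$-edge-connected multigraph has $k$ edge-disjoint spanning trees (Nash-Williams and Tutte; see [7]).

**(G3)** The cycles of a multigraph, seen as edge sets, are the minimal non-empty members of its cycle space modulo 2. If some edges are contracted, keeping loops and parallel edges, the new cycle space is the restriction of the old one to the remaining edges.

### 2.2. Random fields

Throughout, $X=\{X_v;v\in V\}$ is a random field in which each $X_v$ takes values in a set of at most $q$ elements, $q\ge2$. Its probability mass function is $p$, and the same letter denotes its marginal and conditional mass functions. Conditional distributions given null events are chosen arbitrarily.

Following [8], $p$ satisfies $G[\delta]$ if $X_A\perp X_B\mid X_S$ whenever $A,B,S$ are disjoint, $A\cap\delta=\emptyset$, and $S$ separates $A$ from $B\cup(\delta\setminus S)$. It satisfies $F[\emptyset]$ if $p(x)=\prod_C\phi_C(x_C)$, where $C$ runs through the complete sets and $\phi_C\ge0$. It satisfies $F[\delta]$ if it satisfies $F[\emptyset]$ in $\mathcal G_\delta$.

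By [8, Theorem 3.7], $G[\delta]$ in $\mathcal G$ is equivalent to $G[\emptyset]$ in $\mathcal G_\delta$. In particular $G[\emptyset]$ implies $G[\delta]$, and the two coincide if $\delta$ is complete. By [8, Theorem 5.1], a sequence $X_0,\dots,X_n$ is a *reciprocal chain* if and only if it satisfies $G[\{0,n\}]$ on the path $0,1,\dots,n$. Equivalently, it satisfies $G[\emptyset]$ on the cycle obtained by joining $0$ and $n$.

### 2.3. Relative entropy

We write $H$ for entropy and $D(\cdot\|\cdot)$ for relative entropy, with natural logarithms. The total variation distance $d_{TV}$ takes values in $[0,1]$.

**Definition 2.2.** The *factorization error* of $p$ is
$$
d_{\mathcal G}(p)=\inf\{D(p\|r);\ r\text{ satisfies }F[\emptyset]\text{ in }\mathcal G\}.
$$
We denote by $\Gamma_q(\mathcal G,\delta)$ the supremum of $d_{\mathcal G}(p)$ over all $p$ which satisfy $G[\delta]$ and have at most $q$ states per node.

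**Lemma 2.1.** *If $p$ and $\tilde p$ have the same marginals on all complete sets, then $d_{\mathcal G}(p)\ge H(\tilde p)-H(p)$.*

*Proof.* Let $r=\prod_C\phi_C$ satisfy $D(p\|r)<\infty$. Each $\phi_C$ is then positive on the support of the common marginal on $C$. Hence $E_p\log r=E_{\tilde p}\log r\le-H(\tilde p)$, and $D(p\|r)=-H(p)-E_p\log r\ge H(\tilde p)-H(p)$. $\square$

If two distributions $\mu,\nu$ on at most $q$ points have $d_{TV}(\mu,\nu)=t$, then Fano's inequality applied to a maximal coupling gives
$$
|H(\mu)-H(\nu)|\le-t\log t-(1-t)\log(1-t)+t\log q\le(2+\log q)\sqrt t. \tag{2.1}
$$

## 3. Approximation by factorizing random fields

The *clusters* of a pair of configurations $(x,x')$ are the connected components of the subgraph induced by $\{v;x_v\ne x'_v\}$. To *exchange* a set $U$ is to replace $(x,x')$ by the pair $(y,y')$, where $y=(x'_U,x_{V\setminus U})$ and $y'=(x_U,x'_{V\setminus U})$. This is an involution, and it does not alter the clusters.

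**Lemma 3.1.** *The distribution $p$ satisfies $G[\delta]$ if and only if $p(x)p(x')$ is unchanged whenever a cluster disjoint from $\delta$ is exchanged. It suffices to check this when $p(x)p(x')>0$.*

*Proof.* For a partition $(A,B,S)$ of $V$, the relation $X_A\perp X_B\mid X_S$ says precisely that exchanging $A$ preserves $p(x)p(x')$ whenever $x_S=x'_S$.

Assume $G[\delta]$, and let $U$ be a cluster disjoint from $\delta$. The configurations agree on the set $S$ of nodes outside $U$ with a neighbour in $U$. This set separates $U$ from all remaining nodes, so the exchange preserves the product.

Conversely, let $(A,B,S)$ be as in the definition of $G[\delta]$. Let $\tilde A$ be the set of nodes connected to $A$ in $\mathcal G-S$; it is disjoint from $B\cup\delta$. If $x_S=x'_S$, then the nodes of disagreement in $\tilde A$ form a union of clusters. Exchanging these one at a time shows that $X_{\tilde A}\perp X_{V\setminus(\tilde A\cup S)}\mid X_S$. The last claim holds because an exchange is an involution. $\square$

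Now let $V$ be totally ordered, and write $x_{<v}$ for the values at the nodes earlier than $v$. For each $v$, choose any set $\mathrm{pa}(v)$ of earlier nodes. Define
$$
\theta_v=E\,d_{TV}\big(\mathcal L(X_v|X_{<v}),\mathcal L(X_v|X_{\mathrm{pa}(v)})\big),\qquad I_v=H(X_v|X_{\mathrm{pa}(v)})-H(X_v|X_{<v}).
$$
By the chain rule,
$$
D(p\|r)=\sum_{v\in V}I_v,\qquad\text{where}\quad r(x)=\prod_{v\in V}p(x_v|x_{\mathrm{pa}(v)}). \tag{3.1}
$$

**Definition 3.1.** A node $v$ is *critical* for $(x,x')$ if $x_{\mathrm{pa}(v)}=x'_{\mathrm{pa}(v)}$, $x_v\ne x'_v$, and the cluster containing $v$ contains a node earlier than $v$ or a node in $\delta$.

**Theorem 3.1.** *Let $X$ satisfy $G[\delta]$, and let $X'$ be an independent copy. For $W\subset V$, let $\kappa(W)$ be the expected number of nodes in $W$ which are critical for $(X,X')$, and let $N(W)=\sum_{v\in W}q^{|\mathrm{pa}(v)|}$. Then*
$$
\sum_{v\in W}\theta_v\le\sqrt{\kappa(W)N(W)},\qquad\sum_{v\in W}I_v\le(2+\log q)\sqrt{\kappa(W)N(W)}.
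$$

*Proof.* Fix $v$. For each value $z$ with $p_v(z):=P(X_{\mathrm{pa}(v)}=z)>0$, let $\theta_v(z)$ be the conditional expectation, given $X_{\mathrm{pa}(v)}=z$, of the distance appearing in $\theta_v$. We claim that
$$
\sum_zp_v(z)^2\theta_v(z)\le P(v\text{ is critical}). \tag{3.2}
$$
For a state $a$ at $v$, let $g(x_{<v},a)$ be the indicator of $p(a|x_{<v})>p(a|x_{\mathrm{pa}(v)})$. Put
$$
\psi(x,x')=\mathbf 1\{x_{\mathrm{pa}(v)}=x'_{\mathrm{pa}(v)}\}\big(g(x_{<v},x_v)-g(x_{<v},x'_v)\big).
$$
Given $X_{<v}$ and $X'_{\mathrm{pa}(v)}$, the variables $X_v$ and $X'_v$ have distributions $p(\cdot|X_{<v})$ and $p(\cdot|X'_{\mathrm{pa}(v)})$. Therefore $E\psi(X,X')$ equals the left side of (3.2).

The function $\psi$ vanishes unless $x_{\mathrm{pa}(v)}=x'_{\mathrm{pa}(v)}$ and $x_v\ne x'_v$. Among such pairs, consider those for which $v$ is not critical. Exchanging the cluster of $v$ is an involution of this set of pairs, and it preserves probabilities by Lemma 3.1. It fixes $x_{<v}$ and $x'_{<v}$, and interchanges $x_v$ and $x'_v$, so it changes the sign of $\psi$. These pairs thus contribute zero to $E\psi$. Since $\psi\le1$, (3.2) follows.

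By (3.2) and the Cauchy–Schwarz inequality,
$$
\sum_{v\in W}\sum_zp_v(z)\sqrt{\theta_v(z)}\le\sqrt{\kappa(W)N(W)}.
$$
The first assertion follows since $\theta_v(z)\le1$. The second follows since, by (2.1) and Jensen's inequality, $I_v\le(2+\log q)\sum_zp_v(z)\sqrt{\theta_v(z)}$. $\square$

We next choose an order for which there are few critical nodes. Let $\mathcal G$ have maximum degree at most $\Delta$, where $\Delta\geq2$. Fix $T\subset V$ such that $|T|=\tau$ and $\mathcal G-T$ is chordal, and put
$$
b=\Delta\tau+|\delta|.
$$

List the nodes of $\hat{\mathcal G}$ as follows, beginning with $o$. At each stage choose an unlisted node $v$, adjacent to a listed node if this is possible. If $v\in T$, list $v$. Otherwise, list the whole component of $\mathcal G-T$ containing $v$, in an order given by (G1) and starting at $v$.

For $v\in T$ let $\mathrm{pa}(v)=\emptyset$. For $v\in V\setminus T$ let $\mathrm{pa}(v)$ be the set of earlier neighbours of $v$ in $\mathcal G-T$. Each set $\{v\}\cup\mathrm{pa}(v)$ is complete, so the distribution $r$ in (3.1) satisfies $F[\emptyset]$.

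Let $V_1=\{v\in V;\mathrm{pa}(v)\ne\emptyset\}$. For $v\in V_1$, let $\pi(v)$ be the latest node in $\mathrm{pa}(v)$, and let $e_v=\langle v,\pi(v)\rangle$. The edges $e_v$ are distinct and form a forest. Let $\mathcal K$ be the spanning subgraph of $\hat{\mathcal G}$ consisting of this forest and all edges incident with $T\cup\{o\}$. There are at most $b$ edges of the latter kind, so $\mathcal K$ has cycle rank at most $b$.

To each edge of $\hat{\mathcal G}$ we assign a *route*, which is a path in $\mathcal K$ with the same ends. An edge incident with $T\cup\{o\}$ is its own route. Any other edge has the form $\langle v,w\rangle$ with $w\in\mathrm{pa}(v)$. Since $\mathrm{pa}(v)$ is complete, either $w=\pi(v)$ or $w\in\mathrm{pa}(\pi(v))$. Hence the sequence $v,\pi(v),\pi(\pi(v)),\dots$ reaches $w$, and we take this path as the route. By construction,
$$
w\in\mathrm{pa}(u)\quad\text{for each edge }e_u\text{ on this route.} \tag{3.3}
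$$

**Lemma 3.2.** *For every pair $(x,x')$, the set $Z=\{e_v;\ v\in V_1\text{ is critical}\}$ is non-separating in $\mathcal K$.*

*Proof.* If both ends of an edge of $\mathcal G$ lie in a cluster, then its route avoids $Z$. Indeed, by (3.3), for each $e_u$ on the route the configurations disagree somewhere in $\mathrm{pa}(u)$, so $u$ is not critical. Thus each cluster lies within one component of $\mathcal K-Z$.

It suffices to show that each node $v$ which is not the first in its component of $\hat{\mathcal G}$ is connected in $\mathcal K-Z$ to an earlier node.

If $v\notin V_1$, then $v$ was chosen adjacent to a listed node, and the joining edge is incident with $T\cup\{o\}$. If $v\in V_1$ is not critical, we use $e_v$. If $v\in V_1$ is critical, then its cluster contains an earlier node, or else a node in $\delta$, which is adjacent to $o$ in $\mathcal K-Z$. $\square$

**Theorem 3.2.** *With the notation above,*
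$$
\Gamma_q(\mathcal G,\delta)\le(\tau+b)\log q+(2+\log q)\,q^{\Delta/2}\min\big\{\sqrt{b|V|},\ \sigma(\mathcal K)\big\}.
$$

*Proof.* We bound the sum in (3.1). The nodes in $V\setminus V_1$ are those of $T$ and the first nodes of the components of $\mathcal G-T$. At most $b$ of these components contain a node in $\delta$ or a neighbour of $T$. The first node $v$ of any other component is never critical, so $I_v=0$ by Theorem 3.1. Since $I_v\le\log q$ always, $V\setminus V_1$ contributes at most $(\tau+b)\log q$.

Lemma 3.2 gives $\kappa(V_1)\le b$. Theorem 3.1 with $W=V_1$ therefore yields the first term in the minimum.

For the second, apply Theorem 3.1 separately to $W_S=\{v\in V_1;e_v\in S\}$, for each series class $S$ of $\mathcal K$. Here $\kappa(W_S)\le1$ by Lemma 3.2, and $N(W_S)\le q^\Delta|S|$. A node $v$ for which $e_v$ is a bridge is never critical, and contributes zero. $\square$

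## 4. Reciprocal random fields far from factorization

The basic example is a mixture of two Markov chains. Their paths meet at many possible places, with equal probabilities under the two chains, but any two observations at distance at least two reveal which chain is being observed.

**Theorem 4.1.** *Let $s,m\ge1$ and $n\ge\max\{3,2sm^2\}$ be integers. There exist a reciprocal chain $X_0,\dots,X_n$ with distribution $p$, and a distribution $\tilde p$ on the same state space, such that:*

(i) *there are at most $4s+2$ states per node, and only two if $s=m=1$;*

(ii) *$X_0$ is a fair bit, and $p,\tilde p$ have the same marginals on $\{0,n\}$ and on each $\{k-1,k\}$;*

(iii) *$H(\tilde p)-H(p)=sm\log2$;*

(iv) *$\sum_{k=1}^n\theta_k\ge sm/2$, for the natural order and $\mathrm{pa}(k)=\{k-1\}$.*

*Proof.* Let $L$ be a fair bit, and put $X_k=L$ for $k=0$ and for $k>2sm^2$. Divide the positions $1,\dots,2sm^2$ into consecutive *blocks* of two. Index the blocks lexicographically by
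$$
(i,j,t)\in\{1,\dots,m\}\times\{0,\dots,s-1\}\times\{1,\dots,m\},
$$
and call $i$ the *window* of the block. Some blocks will be *active*, and these receive a *colour* in $\mathbb Z_s$.

If $L=0$, choose a window $J$ and a colour $c$, independently and uniformly. The active blocks are those in window $J$, and all have colour $c$. Both positions of an inactive block show the symbol $-$ if $i<J$, and the symbol $+$ if $i>J$.

If $L=1$, choose $\varphi\in\mathbb Z_s$, and $t_{ij}\in\{1,\dots,m\}$ for each $(i,j)$, independently and uniformly. The block $(i,j,t)$ is active if $t=t_{ij}$, and then has colour $\varphi+j$. Both positions of an inactive block show $(\varphi,-)$ if $t<t_{ij}$, and $(\varphi,+)$ if $t>t_{ij}$.

In either case, the two positions of an active block of colour $c$ show
$$
(c,\xi)\quad\text{and}\quad(c,\xi+L\bmod2),
$$
where $\xi$ is a new independent fair bit for each block. This defines $p$, and (i) holds. Define $\tilde p$ in the same way, except that $\xi+L$ is replaced by another independent fair bit.

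*The reciprocal property.* Given $L$, the sequence is a Markov chain. For $L=0$, the current state tells whether window $J$ is yet to come, in progress or over, and gives the colour when it is in progress. For $L=1$, the current state and time determine $\varphi$ and the position of $t$ relative to $t_{ij}$. In both cases the first state of an active block determines the second, and the past carries no further information about the future.

Next, any two positions at distance at least two determine $L$. This is clear unless both lie in active blocks, and these blocks are then distinct. If $L=0$, they have the same window and the same colour. If $L=1$, they cannot have both, since distinct active blocks in one window have different values of $j$.

Now let $x,x'$ be in the support of $p$, and let $U$ be a cluster in the path which avoids $0$ and $n$. The configurations agree at the two positions bordering the interval $U$, so they have the same value of $L$. Exchanging $U$ preserves $p(x)p(x')$, by the Markov property given $L$. Lemma 3.1 shows that $X$ is a reciprocal chain.

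*The marginals.* For each block and each colour $c$,
$$
P(\text{the block is active with colour }c\mid L)=\frac1{sm}, \tag{4.1}
$$
for both values of $L$. Given this event, $L$ is therefore a fair bit, and $(\xi,\xi+L)$ is uniform on $\{0,1\}^2$. So $p$ and $\tilde p$ have the same marginal on each block. Any other pair of positions involves at most one bit from each block. Given $L$ and the choices of active blocks and colours, such bits are independent and fair under both distributions. This proves (ii).

*The entropies.* A configuration determines all the random choices used to produce it, and $\tilde p$ uses one extra fair bit for each active block. By (4.1), the expected number of active blocks is $sm$. This proves (iii).

Finally, let $k$ be the second position of a block, and suppose that the block is active. Then $X_k$ is determined by $X_0$ and $X_{k-1}$, whereas given $X_{k-1}$ alone it is uniform on two states. The total variation distance is $1/2$, and (iv) follows. $\square$

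**Theorem 4.2.** *For every graph $\mathcal G$,*
$$
\Gamma_{12}(\mathcal G,\emptyset)\ge\rho(\mathcal G)/5.
$$
*Moreover, suppose that a cactus with $k$ cycles is an induced minor of $\mathcal G$, and that in each of its components all cycles pass through one node. Then $\Gamma_2(\mathcal G,\emptyset)\ge k\log2$.*

*Proof.* We first show that, if $\mathcal H$ is an induced minor of $\mathcal G$, then
$$
\Gamma_q(\mathcal G,\emptyset)\ge\Gamma_q(\mathcal H,\emptyset). \tag{4.2}
$$
For a configuration $y$ on $\mathcal H$, let $x(y)$ equal $y_h$ on $V_h$, and a constant elsewhere. The clusters of $(x(y),x(y'))$ correspond to those of $(y,y')$. By Lemma 3.1, the image $p$ of a globally Markov distribution $p'$ on $\mathcal H$ is globally Markov on $\mathcal G$.

Let $r$ factorize on $\mathcal G$, with $D(p\|r)<\infty$. Put $r'(y)=r(x(y))/a$, where $0<a\le1$ is a normalizing constant. The sets $V_h$ met by a complete set of $\mathcal G$ are indexed by a complete set of $\mathcal H$, so $r'$ factorizes on $\mathcal H$. Since $D(p\|r)=D(p'\|r')-\log a$, (4.2) follows.

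Now let $\mathcal H$ be a cactus, and choose a root in each component. The *top* of a cycle is its node nearest to the root. Each node other than a root is a non-top node of exactly one cycle. For each cycle $C$, take $p_C$ and $\tilde p_C$ from Theorem 4.1, with the top as position $0$, and with
$$
n=|C|-1,\qquad s=1,\qquad m=m_C=\big\lfloor\sqrt{(|C|-1)/2}\big\rfloor.
$$

Give each node $v$ which is the top of some cycle an independent fair bit $L_v$. Given these bits, choose independently for each cycle $C$, with top $v$, a configuration $X^C$ from $p_C(\cdot\,|X_0=L_v)$. The state of a node $v$ consists of $L_v$, if $v$ is a top, and of $X^C_v$, if $v$ is a non-top node of $C$. There are at most $2\cdot6=12$ states. The distribution of this field has the form
$$
p(x)=\text{const}\cdot\prod_Cp_C(x^C).
$$

Let $U$ be a cluster of $(x,x')$. Each cluster of $(x^C,x'^C)$ in the cycle $C$ is either contained in $U$ or disjoint from it. Since $p_C$ is globally Markov on $C$, exchanging $U$ preserves each product $p_C(x^C)p_C(x'^C)$. Thus $p$ satisfies $G[\emptyset]$.

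Construct $\tilde p$ in the same way from the $\tilde p_C$. For an edge $\langle u,v\rangle$ of $C$, the two states consist of $(X^C_u,X^C_v)$ and some of the following: the bits $L_w$ of the non-top ends, and the coordinate of the top in the cycle above it. These additional variables are independent of each other and of $X^C$, and have the same distributions in both constructions. Hence $p$ and $\tilde p$ have the same edge marginals. As $\mathcal H$ has no triangles, Lemma 2.1 gives
$$
d_{\mathcal H}(p)\ge H(\tilde p)-H(p)=\sum_C\big(H(\tilde p_C)-H(p_C)\big)=\sum_Cm_C\log2.
$$
For $|C|\ge4$ we have $m_C\log2\ge\frac12\sqrt{3|C|/8}\,\log2\ge\sqrt{|C|}/5$. With (4.2), this proves the first claim.

For the second, take the common nodes as roots, and use $m_C=1$. Every node is then binary. $\square$

**Lemma 4.1.** *Let $\mathcal G$ have maximum degree at most $\Delta$, and suppose that $\delta$ is not complete. Then*
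$$
\Gamma_2(\mathcal G,\delta)\ge\max\Big\{1,\frac{|\delta|}{2(\Delta+1)}\Big\}\log2,\qquad\Gamma_{12}(\mathcal G,\delta)\ge\frac{\rho(\hat{\mathcal G})}{25}.
$$

*Proof.* The set $\delta$ contains $k\ge\max\{2,|\delta|/(\Delta+1)\}$ pairwise non-adjacent nodes. Put one common fair bit on these nodes, and constants elsewhere. This field satisfies $G[\delta]$. Using $k$ independent bits instead does not change the marginals on complete sets. By Lemma 2.1 the error is at least $(k-1)\log2$, which gives the first inequality.

Let $\hat p$ be globally Markov on $\hat{\mathcal G}$, with at most 12 states per node, and let $p$ be its marginal on $V$. If $S$ separates $A$ from $B\cup(\delta\setminus S)$ in $\mathcal G$, then it separates $A$ from $B$ in $\hat{\mathcal G}$. Hence $p$ satisfies $G[\delta]$.

Multiplying a factorizing distribution on $\mathcal G$ by the uniform distribution at $o$ shows that $d_{\hat{\mathcal G}}(\hat p)\le d_{\mathcal G}(p)+\log12$. By Theorem 4.2 and the first inequality,
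$$
\rho(\hat{\mathcal G})/5\le\Gamma_{12}(\mathcal G,\delta)+\log12\le5\,\Gamma_{12}(\mathcal G,\delta).\qquad\square
$$

## 5. The order of the factorization error

To match the bounds of Sections 3 and 4, we must control both $\tau$ and $\sigma(\mathcal K)$ by cacti.

**Lemma 5.1.** *Let $\mathcal G$ have maximum degree at most $\Delta$. Then $\mathcal G$ has as an induced minor a cactus with $k$ cycles, such that in each component all cycles pass through one node, and*
$$
\tau\le(\Delta+1)(\Delta+3)\,k.
$$
*In particular, $\tau\le\frac12(\Delta+1)(\Delta+3)\rho(\mathcal G)$.*

*Proof.* As long as the remaining graph has a hole with at most $\Delta+3$ nodes, record one such hole, and remove it together with its neighbours. Call the nodes which then remain *free*, and let $A=\emptyset$.

An *ear* is an induced path of between $3$ and $\Delta+3$ free nodes, such that its two ends have neighbours in $A$ and its other nodes have none. While there are free nodes, perform the first of the following operations which is possible. Nodes which are removed or moved to $A$ cease to be free.

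(a) Record an ear, and remove it together with its free neighbours.

(b) Move to $A$ a free node which has a neighbour in $A$.

(c) Move to $A$ any free node.

Let $k$ be the total number of recorded holes and ears. At most $(\Delta+1)(\Delta+3)k$ nodes are removed, and all others end up in $A$.

Operation (c) starts a new component of $A$, and after it no free node is adjacent to an older component. So both ends of an ear attach to the same component of $A$, and to no other. Once a hole or an ear is recorded, it has no free neighbours. Keep only $A$ and the recorded holes and ears, and contract each component of $A$. Each ear then becomes part of a cycle of length at least four through a contracted node, and each recorded hole is a separate component. This is a cactus of the required kind.

It remains to prove that the final set $A$ induces a chordal graph. Suppose that it contains a hole $C$. By the first stage, $|C|\ge\Delta+4$. Say that a node is *covered* if it belongs to the current set $A$ or has a neighbour there. Consider the operation after which all of $C$ is covered for the first time, and let $a$ be the node which it moves to $A$.

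Just before this operation, the uncovered nodes of $C$ form a non-empty set. They are all equal or adjacent to $a$, so there are at most $\Delta+1$ of them. Take a maximal arc of uncovered nodes in $C$. The two nodes bordering the arc are covered, but are not in $A$, since they have uncovered neighbours. No node of $C$ is ever removed. Hence the arc and these two nodes form a path of at most $\Delta+3<|C|$ free nodes, and this path is an ear. Operation (a) was therefore possible, a contradiction. $\square$

The first step of the next proof is Jaeger's covering of a 3-edge-connected graph by three complements of spanning trees [10].

**Lemma 5.2.** *The graph $\mathcal K$ of Section 3 satisfies $\sigma(\mathcal K)\le3\Delta^2\big(\rho(\hat{\mathcal G})+2b\big)$.*

*Proof.* Choose a representative edge from each series class of $\mathcal K$, and contract all other edges. A set of representatives is separating after the contraction if and only if it is separating in $\mathcal K$. Thus each component of the contracted multigraph is a single node or is 3-edge-connected. Doubling the edges and applying (G2), we find in each component three spanning trees such that no edge belongs to all three. Consequently, the representatives can be partitioned into three sets which are non-separating in $\mathcal K$.

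There is therefore a family $\mathcal S$ of series classes whose representatives form a non-separating set, and for which
$$
\sum_{S\in\mathcal S}\sqrt{|S|}\ge\sigma(\mathcal K)/3.
$$
As the cycle rank is at most $b$, we have $|\mathcal S|\le b$.

If two distinct edges of $\mathcal K$ lie on a common route, they have the form $e_u,e_{u'}$, and by (3.3) the nodes $u,u'$ have a common neighbour in $\mathcal G$. Each edge thus shares a route with at most $\Delta(\Delta-1)$ others. We can therefore partition the edges of $\mathcal K$ into $\Delta^2$ sets, each of which meets every route in at most one edge. By subadditivity of the square root, one of these sets, $M$ say, satisfies
$$
\sum_{S\in\mathcal S}\sqrt{|S\cap M|}\ge\frac{\sigma(\mathcal K)}{3\Delta^2}. \tag{5.1}
$$

Let $C_1,\dots,C_k$ be those sets $S\cap M$, $S\in\mathcal S$, which have at least four elements. Let $\mathcal H$ be the multigraph obtained from $\mathcal K$ by contracting all edges outside $C_1\cup\dots\cup C_k$.

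We claim that $\mathcal H$ is a cactus with cycles $C_1,\dots,C_k$. Every member of the cycle space of $\mathcal K$ is a union of series classes. Moreover, $\mathcal K$ has a maximal spanning forest which avoids the representatives of $\mathcal S$. The fundamental cycle of the representative of $S\in\mathcal S$ contains $S$, and is disjoint from the other classes in $\mathcal S$. By (G3), the cycle space of $\mathcal H$ consists exactly of the unions of sets $C_i$. So the $C_i$ are its only cycles. They are disjoint and have length at least four, which proves the claim.

The nodes of $\mathcal H$ correspond to disjoint connected sets in $\hat{\mathcal G}$. The route of any edge of $\hat{\mathcal G}$ contains at most one uncontracted edge, so the ends of that edge are mapped to equal or adjacent nodes of $\mathcal H$. Hence $\mathcal H$ is an induced minor of $\hat{\mathcal G}$. The left side of (5.1) is thus at most $\rho(\hat{\mathcal G})+\sqrt3\,b$. $\square$

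In the next three theorems, $c$ and $C$ denote positive constants depending only on $q$ and $\Delta$. Recall that $\Gamma_q(\mathcal G,\delta)=\Gamma_q(\mathcal G,\emptyset)$ when $\delta$ is complete, so the hypothesis on $\delta$ involves no loss of generality.

**Theorem 5.1.** *Let $q\ge12$, let $\mathcal G$ have maximum degree at most $\Delta$, and let $\delta$ be empty or not complete. Then*
$$
c\,\big(\rho(\hat{\mathcal G})+|\delta|\big)\le\Gamma_q(\mathcal G,\delta)\le C\,\big(\rho(\hat{\mathcal G})+|\delta|\big).
$$
*In particular, $\rho(\mathcal G)/5\le\Gamma_q(\mathcal G,\emptyset)\le C\rho(\mathcal G)$.*

*Proof.* The lower bound is Theorem 4.2 if $\delta=\emptyset$, and follows from Lemma 4.1 otherwise. By Lemma 5.1, both $\tau$ and $b$ are at most a constant times $\rho(\hat{\mathcal G})+|\delta|$. By Lemma 5.2, so is $\sigma(\mathcal K)$. The upper bound now follows from Theorem 3.2. $\square$

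**Theorem 5.2.** *Let $q\ge2$, let $\mathcal G$ have maximum degree at most $\Delta$, and let $\delta$ be empty or not complete. Then*
$$
c\,(\tau+|\delta|)\le\Gamma_q(\mathcal G,\delta)\le C\sqrt{|V|\,(\tau+|\delta|)}.
$$
*Consequently, for fixed $q$ and $\Delta$, along any sequence of such graphs with $|V|\to\infty$ and arbitrary sets $\delta$,*
$$
\Gamma_q(\mathcal G,\delta)=o(|V|)\quad\Longleftrightarrow\quad\tau(\mathcal G)+|\delta|=o(|V|).
$$

*Proof.* The upper bound follows from Theorem 3.2, since $\tau+|\delta|\le2|V|$. By Lemma 5.1 and the second part of Theorem 4.2,
$$
\Gamma_q(\mathcal G,\delta)\ge\Gamma_2(\mathcal G,\emptyset)\ge\frac{\tau\log2}{(\Delta+1)(\Delta+3)}.
$$
Together with the first inequality of Lemma 4.1, this gives the lower bound. In the last statement, a complete set $\delta$ has at most $\Delta+1$ nodes and may be replaced by $\emptyset$. $\square$

For graphs without triangles, no maximization over induced minors is needed.

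**Theorem 5.3.** *Under the assumptions of Theorem 5.1, suppose also that $\mathcal G$ has no triangles. Then*
$$
c\,\big(\sigma(\hat{\mathcal G})+|\delta|\big)\le\Gamma_q(\mathcal G,\delta)\le C\,\big(\sigma(\hat{\mathcal G})+|\delta|\big).
$$

*Proof.* Each set $\mathrm{pa}(v)$ has at most one element, so $\mathcal K=\hat{\mathcal G}$. The lower bound follows from Lemmas 5.1 and 5.2 and Theorem 5.1. For the upper bound, note that $\tau$ is at most the cycle rank of $\hat{\mathcal G}$. This is at most the number of series classes, and hence at most $\sigma(\hat{\mathcal G})$. Now apply Theorem 3.2. $\square$

**Example 5.1.** Take a 3-edge-connected cubic graph with $m$ edges, and replace each edge by a path of length $\ell\ge2$. The series classes are these paths. For fixed $q\ge12$, the largest factorization error of a Markov field is thus of order $m\sqrt\ell$, while the number of nodes is of order $m\ell$.

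In contrast, a cube in $\mathbb Z^d$, for fixed $d\ge2$, contains a number of disjoint holes proportional to its volume. By Theorem 5.2, the largest error is then proportional to the volume, even for binary fields.

**Remark 5.1.** The largest relative entropy from the class $G[\delta]$ to the class $F[\delta]$ equals $\Gamma_q(\mathcal G_\delta,\emptyset)$. For $q\ge12$ it is therefore of order $\rho(\mathcal G_\delta)$, with constants depending on $q$ and the maximum degree of $\mathcal G_\delta$.

**Remark 5.2.** We do not know whether Theorem 5.1 holds for $2\le q<12$. We have also not determined the order of $\Gamma_q$ uniformly over graphs of unbounded degree.

## 6. Reciprocal chains

For chains, the preceding arguments give explicit constants and also describe the dependence on $q$. Given a sequence $X_0,\dots,X_n$ with distribution $p$, let
$$
p^M(x)=p(x_0)\prod_{k=1}^np(x_k|x_{k-1})
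$$
be the Markov chain with the same one-step transitions, and let
$$
\Theta(p)=\sum_{k=1}^nE\,d_{TV}\big(\mathcal L(X_k|X_0,\dots,X_{k-1}),\mathcal L(X_k|X_{k-1})\big).
$$
Suppose that the sequence is generated by proposing each step from the transitions of $p^M$, and correcting the proposal through a maximal coupling. Then $\Theta(p)$ is the expected number of corrections.

**Theorem 6.1.** (i) *Every reciprocal chain $X_0,\dots,X_n$ with at most $q$ states per node satisfies*
$$
\Theta(p)\le\sqrt{nq},\qquad D(p\|p^M)\le(2+\log q)\sqrt{nq}.
$$

(ii) *If $6\le q\le n$, there is such a chain for which*
$$
\Theta(p)\ge\frac{\sqrt{nq}}{17},\qquad D(p\|r)\ge\frac{\sqrt{nq}}{17}\quad\text{for all }r\text{ satisfying }F[\{0,n\}].
$$
*The last bound applies in particular when $r$ is a Markov chain, or a mixture of the bridges of one.*

*Proof.* (i) Use the natural order, $\delta=\{0,n\}$, and $\mathrm{pa}(k)=\{k-1\}$. A node $k\ge1$ is critical exactly when the two configurations agree at $k-1$ and disagree at all of $k,\dots,n$. There is at most one such node. Apply Theorem 3.1 with $W=\{1,\dots,n\}$, and use (3.1).

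(ii) Apply Theorem 4.1 with $s=\lfloor(q-2)/4\rfloor\ge q/9$ and $m=\lfloor\sqrt{n/(2s)}\rfloor\ge1$. Then
$$
\frac{sm}2\ge\frac12\sqrt{\frac{ns}8}\ge\sqrt{\frac{nq}{288}}\ge\frac{\sqrt{nq}}{17}.
$$
The bound on $\Theta$ is Theorem 4.1(iv). Lemma 2.1, applied on the cycle, gives $D(p\|r)\ge sm\log2\ge sm/2$. $\square$

The largest value of $\Theta$ is thus determined within an absolute factor for $6\le q\le n$. The next example shows that the logarithm cannot be removed from the bound on $D(p\|p^M)$.

**Example 6.1.** Let $q\ge5$ be prime and $n=q-1$. Put $X_k=\alpha+\beta k\bmod q$, where $\alpha,\beta$ are independent and uniform on $\mathbb Z_q$. This is an instance of the orthogonal Latin square construction in [13, Section 4]. Two distinct paths agree in at most one position, so every cluster contains $0$ or $n$, and $X$ is a reciprocal chain by Lemma 3.1. The variables are uniform and pairwise independent. By Lemma 2.1, the relative entropy to the class $F[\{0,n\}]$ is at least $(n-1)\log q$, which is of order $\sqrt{nq}\,\log q$.

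**Remark 6.1.** (Markov random fields on $\mathbb Z$.) Every finite window of a finite-valued Markov random field on $\mathbb Z$ is a reciprocal chain, so Theorem 6.1(i) applies to it. If the field is stationary, then
$$
I_k=H(X_k|X_{k-1})-H(X_k|X_0,\dots,X_{k-1})
$$
is non-decreasing in $k$. Since $I_1+\dots+I_n=O(\sqrt n)$, every $I_k$ vanishes, and the field is a Markov chain. This is the theorem of Chandgotia et al. [4, Theorem 4.1].

**Remark 6.2.** (Hidden chains.) Relative entropy does not increase when two distributions are passed through the same channel. Replacing the reciprocal chain in a hidden reciprocal model by $p^M$ therefore lowers the expected log-likelihood of the observations by at most $(2+\log q)\sqrt{nq}$, whatever the observation mechanism.
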